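\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{times}
\usepackage[linesnumbered,boxed]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\E}{\mathbb E}

\title{A Running-Average Policy for Dynamic Assortment Planning:\\
A Short Proof of Optimal Regret Under Uncapacitated Multinomial Logit Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller offers a subset of $N$ products to each of $T$ customers, who choose
according to a multinomial logit (MNL) model with unknown parameters. Chen, Wang
and Zhou proved that, when the size of the subset is unrestricted, the minimax
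regret is $\Theta(\sqrt T)$, with constants that depend neither on $N$ nor on the
utility parameters. We give a short, self-contained proof of their theorem. Our
policy offers the products whose revenue is at least the average revenue earned so
far plus a deterministic bonus. Summing one drift inequality bounds its regret by
$11\sqrt T$ on every instance. The argument uses no epochs, confidence intervals or
concentration inequalities. We also include a brief proof of the matching lower
bound $\sqrt T/192$.

\medskip
\textbf{Keywords}: dynamic assortment optimization, multinomial logit choice model,
running average, Lyapunov function, regret analysis.
\end{abstract}

\section{Introduction}

In assortment planning, a retailer decides which of a number of substitutable
products to show to a customer. Showing more products makes a sale more likely, but
cheap products draw demand away from expensive ones. The \emph{multinomial logit
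(MNL) model} describes this trade-off through one utility parameter per product. In
the dynamic problem these parameters are unknown, and the retailer must learn from
the choices of $T$ successive customers. A policy is judged by its \emph{regret},
the expected revenue it loses against the best assortment.

Chen, Wang and Zhou \cite{CWZ} determined the optimal regret when any subset of the
$N$ products may be offered. It is of order $\sqrt T$, however large $N$ and the
utility parameters are. Their policy locates the best revenue threshold by
trisection. Avoiding a logarithmic factor requires tests that fail with
non-negligible probability, so the proof must follow the search after it has
discarded the optimal threshold. Can the same guarantee be reached without this
bookkeeping?

We show that it can. Our policy ties the threshold to the average revenue collected
so far, which is also the quantity that determines the regret. This has two
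benefits.
\begin{enumerate}
\item No threshold is ever ruled out, so there are no failure events to track. The
analysis follows one real number, which moves by at most $1/t$ in period $t$.
\item The only property of the MNL model that we need is that a threshold $\theta$
below the optimal revenue earns at least $\theta$ in expectation. We never have to
estimate the loss from a threshold that is too high.
\end{enumerate}

\subsection{Our results and techniques}

We prove the main theorem of \cite{CWZ} (Theorem 1 there, made precise in Theorems 3
and 4) under the same assumptions and with explicit constants.

\begin{theorem}[informal]\label{thm:informal}
There is a policy whose regret over $T$ periods is at most $11\sqrt T$ on every
instance with revenues in $[0,1]$. For each $N\ge2$, every policy has regret at
least $\sqrt T/192$ on some such instance.
\end{theorem}

Let $R^*$ be the optimal expected revenue and $A_t$ the average revenue of the first
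$t$ periods. The regret is exactly $T\,\E[R^*-A_T]$. In period $t$ we use the
threshold $A_{t-1}$ plus a bonus. If this threshold exceeds $R^*$, then the average
already falls short of $R^*$ by less than the bonus. If it does not, then the
expected revenue of the period exceeds the average by at least the bonus, and the
average drifts upward. A Lyapunov function that vanishes in the first situation
turns this dichotomy into the upper bound. The lower bound uses the two-point
construction of \cite{CWZ}, for which we only shorten the calculation.

Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:model} states the
model. Sec.~\ref{sec:potential} proves the property of revenue thresholds mentioned
above. The upper bound is in Sec.~\ref{sec:policy}, the lower bound is in
Sec.~\ref{sec:lower}, and Sec.~\ref{sec:discussion} concludes.

\section{Related work}\label{sec:related}

We first discuss results on the same problem, and then the sources of the ideas in
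our proof. No result from this section is used in the proofs.

\subsection{Dynamic assortment planning}

With known parameters and no capacity limit, some optimal MNL assortment consists
of all products above a revenue threshold \cite{TvR}. With unknown parameters, Wang,
Chen and Zhou \cite{WCZ} obtained regret $O(\sqrt{T\log\log T})$ by trisection over
thresholds, and \cite{CWZ} removed the remaining factor. The proof in \cite{CWZ}
uses three lemmas on the shape of the revenue curve, a uniform concentration
inequality, and three coupled bounds on the future regret, one for each position of
the optimal threshold relative to the search interval. Table~\ref{tab:compare}
compares it with ours.

The policies closest to ours are those of Peeters, den Boer and Mandjes \cite{PBM}
and of Peeters and den Boer \cite{PB}, who use stochastic approximation \cite{RM} in
place of a search. For a continuum of products, \cite{PBM} updates the threshold by
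\begin{equation}\label{eq:sa}
\theta_{t+1}=\theta_t+\eta_t\,(\text{revenue in period }t-\theta_t)
\end{equation}
with $\eta_t=\alpha/(t+\beta)$, where $\alpha$ must exceed an upper bound on the
preference function. For finitely many products, \cite{PB} gives an anytime
stochastic approximation policy with regret at most $\sqrt T$ times a constant
independent of $N$, along with a matching lower bound. Our policy shares with these
papers the idea of moving the threshold toward the observed revenue. However, with
step sizes of this kind fixed in advance, recursion \eqref{eq:sa} has linear
worst-case regret once the utility parameters are unrestricted
(Remark~\ref{rem:bonus}). What we add is the bonus, and a one-sided analysis that is
uniform in the utility parameters.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs of the $O(\sqrt T)$ upper bound.}
\label{tab:compare}
\smallskip
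\begin{tabular}{|lll|}\hline
 & Trisection \cite{CWZ} & Running average (Theorem \ref{thm:upper})\\ \hline
Policy & epochs with sequential tests & one update per period\\
Revenue curve & fixed point and unimodality & one inequality (Lemma \ref{lem:level})\\
Probability & uniform concentration & conditional means\\
Accounting & recursion over three events & one telescoping sum\\ \hline
\end{tabular}
\end{table}

\subsection{Running averages and optimism}

The use of the reward rate achieved so far as a decision threshold appears in
foraging theory \cite{MH}. Neely \cite{Neely} analyzes a related Robbins--Monro rule
for renewal systems. Steering a running average toward a target set is the idea
behind Blackwell's approachability theorem \cite{Blackwell}, and Lyapunov functions
defined as regularized maxima are standard in online learning \cite{CBL}. Our bonus
is of order $t^{-1/2}(T/t)^{1/4}$. Inflating $t^{-1/2}$ by a function of $T/t$ in
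order to avoid a logarithmic loss is the device of the MOSS algorithm \cite{AB},
which \cite{CWZ} also adapts.

\section{Model specification}\label{sec:model}

The products are $\mathcal N=\{1,\dots,N\}$. Product $i$ has a known revenue $r_i$
and an unknown utility parameter $v_i\ge0$. The index $0$ stands for no purchase,
with $r_0=0$ and $v_0=1$. In period $t=1,\dots,T$ the retailer chooses a nonempty
assortment $S_t\subseteq\mathcal N$ from past observations, possibly at random.
Given $S_t=S$ and the past, the customer's choice $i_t$ equals $i$ with probability
\[
p(i\mid S):=\frac{v_i}{1+\sum_{j\in S}v_j},\qquad i\in S\cup\{0\}.
\]
The retailer observes $i_t$ and collects $r_{i_t}$. The expected revenue of $S$ and
its maximum are
\[
R(S):=\frac{\sum_{i\in S}r_iv_i}{1+\sum_{i\in S}v_i},\qquad
R^*:=\max_{S\subseteq\mathcal N}R(S),
\]
and the regret of a policy is
\begin{equation}\label{eq:regret}
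\reg(T):=\E\sum_{t=1}^T\big(R^*-R(S_t)\big)=TR^*-\E\sum_{t=1}^Tr_{i_t}.
\end{equation}
As in \cite{CWZ}, the horizon $T$ is known, and the only assumption is a
normalization:
\begin{itemize}
\item[(A1)] $0\le r_i\le1$ for all $i\in\mathcal N$.
\end{itemize}

\section{The revenue potential function}\label{sec:potential}

Following \cite{CWZ}, define the \emph{level set} and the \emph{revenue potential
function} by
\[
\mathcal L_\theta:=\{i\in\mathcal N:r_i\ge\theta\},\qquad
F(\theta):=R(\mathcal L_\theta).
\]
We need one known inequality for $F$, which is part of Lemma 4 in \cite{CWZ}. We
prove it directly by the usual step of clearing the denominator of $R$ (see
\cite{RSS}).

\begin{lemma}\label{lem:level}
If $0<\theta\le R^*$, then $F(\theta)\ge\theta$. In particular,
$\mathcal L_\theta\ne\emptyset$.
\end{lemma}

\begin{proof}
For every $S\subseteq\mathcal N$, the inequality $R(S)\ge\theta$ is equivalent to
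$\sum_{i\in S}v_i(r_i-\theta)\ge\theta$. It holds for an optimal assortment. The sum
is largest when $S=\mathcal L_\theta$, so it holds for $\mathcal L_\theta$ too.
\end{proof}

\section{The running-average policy and regret analysis}\label{sec:policy}

Algorithm~\ref{alg:average} adds the bonus $4a_t$ to the average revenue, where
\[
a_t:=(8T)^{1/4}(t+1)^{-3/4},\qquad t=0,1,\dots,T.
\]
Since $(1+1/t)^{3/4}\le1+3/(4t)$ and $t+1\le2t$, we have for $t\ge1$
\begin{equation}\label{eq:a}
0\le a_{t-1}-a_t\le\frac{3a_t}{4t}
\qquad\text{and}\qquad
ta_t\ge(Tt)^{1/4}.
\end{equation}
The first property makes the bonus shrink more slowly than it pushes the average up.
The second makes that push large enough to control the noise.

\begin{algorithm}[ht]
\KwInput{revenues $r_1,\dots,r_N\in[0,1]$ and horizon $T$}
\KwOutput{assortments $S_1,\dots,S_T$}
$A_0=0$\;
\For{$t=1$ \KwTo $T$}{
 $\theta_t=A_{t-1}+4a_t$\;
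 offer $S_t=\mathcal L_{\theta_t}$, or one product of highest revenue if
 $\mathcal L_{\theta_t}=\emptyset$\;
 observe $i_t$ and set $A_t=A_{t-1}+(r_{i_t}-A_{t-1})/t$\;
}
\caption{The running-average policy.}
\label{alg:average}
\end{algorithm}

Note that $A_t=\frac1t\sum_{s\le t}r_{i_s}\in[0,1]$ for $t\ge1$. The following
theorem is the upper bound in Theorem~\ref{thm:informal}.

\begin{theorem}\label{thm:upper}
For all $N,T\ge1$, all $r_1,\dots,r_N\in[0,1]$ and all $v_1,\dots,v_N\ge0$,
Algorithm~\ref{alg:average} satisfies
\[
\reg(T)\le11\sqrt T.
\]
\end{theorem}

\subsection{Proof of Theorem \ref{thm:upper}}

We apply a Lyapunov function to the gap $g=R^*-A_{t-1}$. It should be flat for
$g\le4a_t$, where we have no control of the drift, and linear for large $g$, so that
it bounds the regret. We join these two pieces by a cubic. For $g\in\mathbb R$ and
$a>0$, let
\begin{equation}\label{eq:phi}
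\Phi(g,a):=\max_{0\le u\le1}\Big\{u^2(g-4a)-\tfrac23au^3\Big\}
=\begin{cases}
0, & g\le4a,\\
(g-4a)^3/(3a^2), & 4a\le g\le5a,\\
g-\frac{14}3a, & g\ge5a.
\end{cases}
\end{equation}
Indeed, the derivative in $u$ of the expression in braces is $2u(g-4a-au)$, so the
maximum is attained at the point $u(g,a)$ of $[0,1]$ nearest to $g/a-4$. The
explicit formula shows that $\partial_g\Phi(g,a)=u(g,a)^2$.

The next lemma is a deterministic bound on one step of $\Phi$.

\begin{lemma}\label{lem:step}
Let $g,h\in\mathbb R$, $0<a\le a'$ and $u=u(g,a)$. Then
\[
\Phi(g+h,a)-\Phi(g,a')\le
u^2\Big(h+\tfrac{14}3(a'-a)\Big)+\frac{uh^2}{a}+\frac{|h|^3}{3a^2}.
\]
\end{lemma}

\begin{proof}
Since $|u(g+x,a)-u|\le|x|/a$,
\[
\Phi(g+h,a)-\Phi(g,a)-u^2h=\int_0^h\big(u(g+x,a)^2-u^2\big)\,dx
\le\int_0^{|h|}\Big(\frac{2ux}{a}+\frac{x^2}{a^2}\Big)dx.
\]
Using $u$ as a candidate in the maximum that defines $\Phi(g,a')$ gives
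\[
\Phi(g,a)-\Phi(g,a')\le\big(4u^2+\tfrac23u^3\big)(a'-a)\le\tfrac{14}3u^2(a'-a).
\]
Add the two inequalities.
\end{proof}

It remains to sum this bound along the path of the algorithm.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $\E_{t-1}$ for expectation given the first $t-1$ periods, and put
\[
g_t:=R^*-A_t,\qquad
h_t:=g_t-g_{t-1}=\frac{A_{t-1}-r_{i_t}}{t},\qquad
u_t:=u(g_{t-1},a_t).
\]
Then $|h_t|\le1/t$, and $u_t$ is determined by the first $t-1$ periods. If $u_t>0$,
then $g_{t-1}>4a_t$, that is, $\theta_t<R^*$. In that case Lemma~\ref{lem:level}
gives $\E_{t-1}[r_{i_t}]\ge\theta_t=A_{t-1}+4a_t$. Hence, whether or not $u_t>0$,
\[
u_t^2\,\E_{t-1}[h_t]\le-\frac{4a_t}{t}\,u_t^2.
\]
By \eqref{eq:a}, $\frac{14}3(a_{t-1}-a_t)\le\frac{7a_t}{2t}$. Lemma~\ref{lem:step}
therefore yields
\begin{align*}
\E_{t-1}\big[\Phi(g_t,a_t)\big]-\Phi(g_{t-1},a_{t-1})
&\le-\frac{a_t}{2t}\,u_t^2+\frac{u_t}{a_tt^2}+\frac1{3a_t^2t^3}\\
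&\le\frac1{2(ta_t)^3}+\frac1{3t(ta_t)^2}
\;\le\;\frac{t^{-3/4}}{2T^{3/4}}+\frac{t^{-3/2}}{3\sqrt T}.
\end{align*}
The second inequality maximizes the quadratic in $u_t$, and the third uses
\eqref{eq:a}.

We have $\Phi(g_0,a_0)=0$ because $g_0\le1\le4a_0$. Take expectations and sum over
$t$. As $\sum_{t\le T}t^{-3/4}\le4T^{1/4}$ and $\sum_{t\ge1}t^{-3/2}\le3$, we obtain
$\E[\Phi(g_T,a_T)]\le3/\sqrt T$. Finally, the choice $u=1$ in \eqref{eq:phi} shows
that $g_T\le\Phi(g_T,a_T)+\frac{14}3a_T$. By \eqref{eq:regret},
\[
\reg(T)=T\,\E[g_T]\le3\sqrt T+\tfrac{14}3\cdot8^{1/4}\sqrt T\le11\sqrt T.\qedhere
\]
\end{proof}

The following remark is not part of the proof. It explains why the bonus is there.

\begin{remark}\label{rem:bonus}
Consider recursion \eqref{eq:sa} with $S_t=\mathcal L_{\theta_t}$. Suppose that
$\theta_1\in[0,1]$ and the steps $\eta_t\in(0,1]$ depend neither on $T$ nor on the
instance, and that $\sum_t\eta_t=\infty$. The choice $\eta_t=1/t$ is the running
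average without a bonus. Let $k\ge0$ be the least integer with
$\rho:=\theta_1\prod_{t\le k}(1-\eta_t)\le1/4$. For $T>k$, take two products with
$(r_1,r_2)=(1,\rho)$ and $(v_1,v_2)=(1,T)$. With probability at least
$2^{-k}(T/(T+2))^T\ge2^{-k}e^{-2}$, the first $k$ customers buy nothing and all later
customers buy product $2$. On this event the threshold stays at $\rho$ from period
$k+1$ on, and $\{1,2\}$ is offered each time. Since
$R(\{1\})-R(\{1,2\})\ge T/(4T+8)\ge1/12$, the regret is at least
$2^{-k}e^{-2}(T-k)/12$, which is linear in $T$.
\end{remark}

\section{Lower bound}\label{sec:lower}

We now prove the second half of Theorem~\ref{thm:informal}. The condition $N\ge2$ is
necessary, since for $N=1$ there is only one assortment to offer.

\begin{theorem}\label{thm:lower}
For all $N\ge2$ and $T\ge1$ there are revenues $r_1,\dots,r_N\in[0,1]$ such that
every policy satisfies
\[
\sup_{v_1,\dots,v_N\ge0}\reg(T)\ge\frac{\sqrt T}{192}.
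\]
\end{theorem}

\subsection{Proof of Theorem \ref{thm:lower}}

Up to the choice of constants, the two instances are those of \cite{CWZ}. We compare
them by Le Cam's method in its Hellinger form (see \cite[Chapter 2]{Tsybakov}). Let
$r_1=1$, $r_2=\dots=r_N=1/2$ and $\varepsilon=1/(2\sqrt T)$. The instances, marked
by the subscripts $+$ and $-$, have
\[
v_1=1\pm\varepsilon,\qquad v_2=1,\qquad v_3=\dots=v_N=0.
\]
Products $3,\dots,N$ are never bought, so only $S\cap\{1,2\}$ matters.

The first lemma says that no assortment is good for both instances.

\begin{lemma}\label{lem:gap}
Let $\Delta_\pm(S):=R^*_\pm-R_\pm(S)\ge0$. Then
$\Delta_+(S)+\Delta_-(S)\ge\varepsilon/18$ for every $S$.
\end{lemma}

\begin{proof}
We have
\[
R(\{1\})-R(\{1,2\})=\frac{v_1-1}{2(1+v_1)(2+v_1)},
\]
and the denominator is less than $18$ because $v_1\le3/2$. Thus
$\Delta_+(\{1,2\})\ge\varepsilon/18$ and $\Delta_-(\{1\})\ge\varepsilon/18$. If
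$1\notin S$, then $R_+(S)\le1/4$ while $R_+(\{1\})\ge1/2$, so $\Delta_+(S)\ge1/4$.
\end{proof}

The second lemma says that the two instances produce similar data. Fix a policy, and
let $P_\pm$ be the laws of the history $\omega=(S_1,i_1,\dots,S_T,i_T)$.

\begin{lemma}\label{lem:overlap}
$\sum_\omega\min\{P_+(\omega),P_-(\omega)\}\ge3/8$.
\end{lemma}

\begin{proof}
If $1\in S$, put $c=1+|S\cap\{1,2\}|\ge2$. Then
\[
\sum_{i\in S\cup\{0\}}\sqrt{p_+(i\mid S)\,p_-(i\mid S)}
=\frac{c-1+\sqrt{1-\varepsilon^2}}{\sqrt{c^2-\varepsilon^2}}
\ge\frac{c-\varepsilon^2}{c}\ge1-\frac{\varepsilon^2}2.
\]
If $1\notin S$, the sum on the left equals $1$. The conditional law of $S_t$ given
the past is the same in both instances. Summing out one period at a time, starting
from the last, we get
\[
\sum_\omega\sqrt{P_+(\omega)P_-(\omega)}\ge(1-\varepsilon^2/2)^T
\ge1-T\varepsilon^2/2=7/8.
\]
By the Cauchy--Schwarz inequality,
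\[
(7/8)^2\le\sum_\omega\min\{P_+,P_-\}\cdot\sum_\omega\max\{P_+,P_-\}
\le2\sum_\omega\min\{P_+,P_-\}.
\]
The lemma follows because $49/128\ge3/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By Lemmas \ref{lem:gap} and \ref{lem:overlap},
\[
\reg_+(T)+\reg_-(T)
\ge\sum_\omega\min\{P_+(\omega),P_-(\omega)\}
\sum_{t=1}^T\big(\Delta_+(S_t)+\Delta_-(S_t)\big)
\ge\frac38\cdot\frac{T\varepsilon}{18}=\frac{\sqrt T}{96}.
\]
One of the two regrets is therefore at least $\sqrt T/192$.
\end{proof}

\section{Conclusion and future directions}\label{sec:discussion}

We have recovered the $\Theta(\sqrt T)$ minimax regret of \cite{CWZ}, uniformly in
$N$ and in the utility parameters, with a policy whose only statistic is its average
revenue. The upper bound uses the MNL model only through Lemma~\ref{lem:level}, so
it holds for any choice model with revenues in $[0,1]$ that satisfies that lemma.

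Knowledge of $T$ can be removed by the standard doubling trick. Run
Algorithm~\ref{alg:average} afresh with horizons $1,2,4,\dots$. Each period
contributes a nonnegative amount to \eqref{eq:regret}, so for every $T$ the regret
is at most $11\sum_{k\ge0:\,2^k\le T}2^{k/2}\le38\sqrt T$.

We have not tried to optimize the constants, and it would be interesting to find the
sharp one. Another question is how the running-average policy, with a tuned bonus,
compares in practice with trisection and with stochastic approximation.

\end{document}
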